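# Bernstein Conditions and Exponential Stochastic Inequalities: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Grünwald, Pérez-Ortiz and Mhammedi (2023) that identifies the Bernstein and central fast-rate conditions for unbounded random variables. Each direction follows by taking the expectation of one pointwise bound on the exponential function. The argument gives the equivalence for each Bernstein exponent $\beta<1$ separately, whereas the original concerns half-open intervals of exponents. One clause of the original statement, in which a square appears outside the expectation, is false as printed. We determine exactly when that clause is true, and we show that it needs no extra assumption once the square is clipped.

## 1. Introduction

For $\eta>0$, the *exponential stochastic inequality* (ESI) of Koolen et al. (2016) and Grünwald and Mehta (2020) is the relation between random variables given by
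$$
X\trianglelefteq_\eta Y\quad\Longleftrightarrow\quad \mathbf E\big[e^{\eta(X-Y)}\big]\le 1 .
$$
Think of $-X_f$ as the excess loss of a predictor $f\in\mathcal F$. Two standard assumptions lead to fast learning rates. The *Bernstein condition* asks that $\mathbf E[X_f^2]\le B(\mathbf E[-X_f])^\beta$. The *central condition* asks that $X_f\trianglelefteq_\eta C\eta^{1/(1-\beta)}$ for all small $\eta$.

Van Erven et al. (2015, Theorem 5.4) proved these conditions equivalent for bounded losses. Grünwald, Pérez-Ortiz and Mhammedi (2023, Theorem 24), henceforth GPM, extended the equivalence to unbounded random variables. Their theorem also lists a second-order form of the central condition, in which $X_f$ is replaced by $X_f+c\eta X_f^2-c^*\mathbf E[X_f]$. This article gives a short proof of their theorem, with the correction described next. The proof relies on none of the cited results.

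**Remark: a necessary correction.** For $c>0$, the second-order form does not follow from the other two conditions: the negative of an exponential random variable is a counterexample (Example 1). That implication therefore cannot be proved as printed in the April 2023 version of GPM. We prove it for every family for which it is true, and identify the missing hypothesis as uniform subgaussianity. We also prove it under GPM's own hypotheses with $X_f^2$ clipped at $\eta^{-2}$. The case $c=0$ and all remaining implications are proved without any change.

### 1.1 Overview

**The existing proof.** GPM's argument (their Appendix C) is the only one we know for the unbounded case. They establish a one-sided Taylor theorem for moment generating functions, whose remainder involves the tilted moments $\mathbf E[|X_f|^{2+k}e^{\eta X_f}]$. They bound these by a multiple of $(\mathbf E[X_f^2])^{1-\delta}$, using their characterization of ESI families, a three-way split and Hölder's inequality. A chain of estimates ending with Young's inequality then gives the ESI. The converse uses a second estimate on tilted moments.

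**What replaces it.** There is no need to compare the right tail with the second moment. The central condition tolerates an additive error that is polynomial in $\eta$, while the event $\{X_f>1/\eta\}$ contributes only $O(e^{-a/\eta})$ for some $a>0$. Outside this event the exponential lies below a quadratic, just as for bounded variables. This observation removes the tilted moments, Hölder's inequality and the differentiation of moment generating functions. It also removes the loss $\delta$, which is why we can treat one exponent at a time.

**Earlier ideas that we use.** Bounding the exponential by a quadratic and then linearizing the Bernstein condition is the method of the bounded case; see Van Erven et al. (2015) and Koolen et al. (2016, Appendix B of the arXiv version). The linearization also appears in Mhammedi et al. (2019) and Grünwald et al. (2021, Proposition 5). Truncation in exponential bounds is classical (Fuk and Nagaev, 1971). Witness conditions are due to Grünwald and Mehta (2020). The squared version, and its use to discard the far left tail in the converse, are due to GPM. For related implications with subexponential excess losses, see Syring and Martin (2020, Section 3.4).

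Section 2 contains the definitions and the pointwise bounds. Section 3 proves the theorem and gives two examples that mark its limits. The calculations for the second example are in the appendix.

## 2. Basic Definitions and Bounds

We recall GPM's terminology in Section 2.1 and prove the elementary inequalities that we need in Section 2.2.

### 2.1 Preliminaries: definitions and notation

We write $x\wedge y=\min\{x,y\}$ and $x_-=\max\{-x,0\}$, and we set $0^0=1$. The *annealed expectation* is $\mathbf A^\eta[X]=\eta^{-1}\log\mathbf E[e^{\eta X}]$. For a constant $r$, the statement $X\trianglelefteq_\eta r$ thus means $\mathbf A^\eta[X]\le r$.

**Definition 1 (ESI families).** A family $\{X_f:f\in\mathcal F\}$ is an *ESI family* if there is a continuous nondecreasing function $u:(0,\infty)\to(0,\infty)$ such that
$$
X_f\trianglelefteq_{u(\epsilon)}\epsilon\qquad\text{for all } f\in\mathcal F,\ \epsilon>0 .
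$$
This is abbreviated $X_f\trianglelefteq_u0$. The family is *$\gamma$-strong* if one can take $u(\epsilon)=C^*\epsilon^\gamma\wedge\eta^*$ with $C^*,\eta^*>0$.

**Definition 2 (Regularity and the Bernstein condition).** The family $\{X_f\}$ is *regular* if $\sup_f\mathbf E[X_f^2]<\infty$. The family $\{-X_f\}$ satisfies the *$\beta$-Bernstein condition* if there is a $B>0$ such that, for all $f$,
$$
\mathbf E[-X_f]\ge0\qquad\text{and}\qquad \mathbf E[X_f^2]\le B\,(\mathbf E[-X_f])^\beta .
$$

**Definition 3 (Squared-witness condition).** A family $\{U_f\}$ satisfies the *squared-witness condition* if there are $R>0$ and $0<\theta<1$ such that, for all $f$,
$$
\mathbf E\big[U_f^2\,\mathbf 1_{\{U_f^2\ge R^2\}}\big]\le\theta\,\mathbf E[U_f^2].
$$

A rate can be parametrized by $\eta$ or by $\epsilon$. Given $p,C^\circ,\eta^\circ>0$, put $u(\epsilon)=(\epsilon/C^\circ)^{1/p}\wedge\eta^\circ$. Then, for any random variables $Y_\eta$,
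$$
Y_\eta\trianglelefteq_\eta C^\circ\eta^p\ \text{ for all }0<\eta\le\eta^\circ
\quad\Longleftrightarrow\quad
Y_{u(\epsilon)}\trianglelefteq_{u(\epsilon)}\epsilon\ \text{ for all }\epsilon>0. \tag{1}
$$
The forward direction holds because $C^\circ u(\epsilon)^p\le\epsilon$. For the reverse direction, take $\epsilon=C^\circ\eta^p$.

### 2.2 Pointwise bounds on the exponential

Parts 1 and 2 below give the two directions of the equivalence. Part 3 is needed only for the unclipped square.

**Lemma 4.** *Let $a,\eta>0$, $c\ge0$ and $K=c+(1+c)^2e^{1+c}$. For every real $x$, with $t=\eta x$:*

1. *If $\eta\le a$, then $\;e^{t+c(t^2\wedge1)}\le1+t+Kt^2+e^{1+c-a/\eta}\,e^{ax}$.*
2. *$e^t\ge1+t+\tfrac13t^2\,\mathbf 1_{\{t\ge-1\}}$.*
3. *If $(1+c)\eta^2\le a$, then $\;e^{t+ct^2}\le1+t+Kt^2+e^{1+c-a/\eta^2}\,e^{ax^2}$.*

**Proof.** Since $K\ge1$, the quadratic $1+t+Kt^2$ is positive. In Parts 1 and 3 it therefore suffices to bound the left side either by this quadratic or by the last term.

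*Part 1.* Put $y=t+c(t^2\wedge1)$. If $t\le1$, then $y\le1+c$ and $|y|\le(1+c)|t|$, so
$$
e^y\le1+y+\tfrac12e^{1+c}y^2\le1+t+Kt^2 .
$$
If $t>1$, then $x>1/\eta$, so $y=c+ax-(a-\eta)x\le ax+1+c-a/\eta$.

*Part 2.* Use $e^t\ge1+t$ for $t<-1$, and $e^t\ge1+t+t^2/2+t^3/6$ for $t\ge-1$.

*Part 3.* If $|t|\le1$, the display in Part 1 applies. Otherwise $x^2>\eta^{-2}$, so
$$
t+ct^2\le(1+c)t^2=ax^2-\big(a-(1+c)\eta^2\big)x^2\le ax^2+1+c-a/\eta^2 .\qquad\blacksquare
$$

## 3. When Are the Bernstein and Central Conditions Equivalent?

Section 3.1 proves the equivalence for a single exponent, and Section 3.2 deduces GPM's formulation. Section 3.3 shows that neither the correction nor the restriction $\beta<1$ can be dropped.

### 3.1 The equivalence at a fixed exponent

For bounded variables, the clipping in statement (ii) below is inactive once $\eta$ is small. In that setting, second-order statements of this kind go back to Gaillard et al. (2014) and Koolen et al. (2016).

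**Theorem 5.** *Fix $\beta\in[0,1)$ and put $p=1/(1-\beta)$. Suppose that $\{X_f:f\in\mathcal F\}$ is regular, and that $\{X_f\}$ or $\{(X_f)_-\}$ satisfies the squared-witness condition. Then (i), (ii) and (iii) are equivalent.*

**(i)** *$\{-X_f\}$ satisfies the $\beta$-Bernstein condition, and $\{X_f\}$ is an ESI family.*

**(ii)** *For every $c\ge0$ and $0\le c^*<1$, there are $\eta^\circ,C^\circ>0$ such that, for all $f$ and all $0<\eta\le\eta^\circ$,*
$$
X_f+c\eta\,(X_f^2\wedge\eta^{-2})-c^*\mathbf E[X_f]\ \trianglelefteq_\eta\ C^\circ\eta^p .
$$

**(iii)** *There are $\eta^\circ,C^\circ>0$ such that $X_f\trianglelefteq_\eta C^\circ\eta^p$ for all $f$ and all $0<\eta\le\eta^\circ$.*

*Moreover, let* **(ii′)** *be statement (ii) with $X_f^2$ in place of $X_f^2\wedge\eta^{-2}$. Then (ii′) holds if and only if (i) holds and the family is uniformly subgaussian, that is,*
$$
\sup_{f\in\mathcal F}\mathbf E\big[e^{aX_f^2}\big]<\infty\qquad\text{for some }a>0. \tag{2}
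$$

**Proof.** Write $X=X_f$, $m=\mathbf E[-X]$ and $v=\mathbf E[X^2]$. None of the constants below depends on $f$.

*(i) ⇒ (ii).* Definition 1 with $\epsilon=1$ and $a=u(1)$ gives $\mathbf E[e^{aX}]\le e^a$. Let $0<\eta\le\eta^\circ:=a$. Take expectations in Part 1 of Lemma 4, use $\log z\le z-1$, divide by $\eta$ and add $c^*m$. This gives
$$
\mathbf A^\eta\big[X+c\eta(X^2\wedge\eta^{-2})+c^*m\big]\ \le\ K\eta v-(1-c^*)m+\eta^{-1}e^{1+c+a-a/\eta}. \tag{3}
$$
The last term is at most a constant times $\eta^p$, because $\eta^{-p-1}e^{-a/\eta}$ is bounded.

For the other two terms, put $\mu=(1-c^*)m\ge0$ and $D=KB(1-c^*)^{-\beta}$. The Bernstein condition gives
$$
K\eta v-(1-c^*)m\ \le\ D\eta\,\mu^\beta-\mu\ \le\ (D\eta)^p .
$$
Indeed, the middle expression is nonpositive if $\mu\ge(D\eta)^p$, and otherwise it is at most $(D\eta)^{1+p\beta}=(D\eta)^p$. This proves (ii).

*(ii) ⇒ (iii).* Take $c=c^*=0$.

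*(iii) ⇒ (i).* By (1), the family is an ESI family. Decrease $\eta^\circ$ so that $\eta^\circ R\le1$ and $C^\circ(\eta^\circ)^{p+1}\le1$, and let $0<\eta\le\eta^\circ$. Either form of the witness condition gives $\mathbf E[X^2\mathbf 1_{\{X\le-R\}}]\le\theta v$, so that $\mathbf E[X^2\mathbf 1_{\{\eta X\ge-1\}}]\ge(1-\theta)v$. Taking expectations in Part 2 of Lemma 4, we find
$$
1-\eta m+\tfrac{1-\theta}{3}\eta^2v\ \le\ \mathbf E[e^{\eta X}]\ \le\ e^{C^\circ\eta^{p+1}}\ \le\ 1+2C^\circ\eta^{p+1},
$$
and hence
$$
\tfrac{1-\theta}{3}\,v\ \le\ \frac m\eta+2C^\circ\eta^{p-1}\qquad\text{for all }0<\eta\le\eta^\circ. \tag{4}
$$
Letting $\eta\downarrow0$ shows that $m\ge0$. For $\beta=0$, regularity now gives the Bernstein condition, so assume $\beta>0$. If $m=0$, the same limit gives $v=0$. Otherwise $0<m\le s:=\sup_f(\mathbf E[X_f^2])^{1/2}$, and we may take $\eta=\eta^\circ(m/s)^{1-\beta}$ in (4). Since $(1-\beta)(p-1)=\beta$, this yields
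$$
\tfrac{1-\theta}{3}\,v\ \le\ \Big(\frac s{\eta^\circ}+2C^\circ(\eta^\circ)^{p-1}\Big)\Big(\frac ms\Big)^{\beta},
$$
which is the $\beta$-Bernstein condition.

*The unclipped square.* Assume (i) and (2). Take $a$ from (2), let $M$ be the supremum there, and set $\eta^\circ=\sqrt{a/(1+c)}$. Using Part 3 of Lemma 4 instead of Part 1 gives (3) without clipping and with last term $M\eta^{-1}e^{1+c-a/\eta^2}$. This term is again at most a constant times $\eta^p$, and the other terms are unchanged. So (ii′) holds.

Conversely, (ii′) contains (iii), and therefore implies (i). Apply (ii′) with $c^*=0$, any one $c>0$ and $\eta=\eta^\circ$. Since $t+ct^2\ge ct^2/2-1/(2c)$, we obtain
$$
\mathbf E\big[e^{c\eta^2X^2/2}\big]\le e^{1/(2c)+C^\circ\eta^{p+1}},
$$
which is (2). $\blacksquare$

### 3.2 Intervals of exponents

Fix $0<b\le1$; GPM take $b<1$. Statements 1, 2 and 3 of their Theorem 24 say, respectively, that (i), (ii′) and (iii) hold for every $\beta\in[0,b)$.

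**Corollary 6 (GPM's Theorem 24, corrected).** *For a family as in Theorem 5, the following are equivalent:*

- *Statement 1;*
- *Statement 2 restricted to $c=0$;*
- *Statement 2 for all $c\ge0$, with the square clipped at $\eta^{-2}$;*
- *Statement 3.*

*Statement 2 as printed holds if and only if these conditions and (2) hold.*

**Proof.** Apply Theorem 5 to each $\beta\in[0,b)$. The case $c=0$ of (ii′) follows from (ii) and contains (iii). $\blacksquare$

GPM also express Statements 2 and 3 through $u(\epsilon)=C^*\epsilon^{1-\beta}\wedge\eta^*$. These forms are equivalent to ours by (1). In particular, Statement 3 says that the family is $\gamma$-strong for every $\gamma\in(1-b,1]$. Since $\gamma=1-\beta$, the interval printed there as $(b,1]$ should be read in this way.

### 3.3 Two limits of the equivalence

**Example 1 (The unclipped clause can fail).** Consider the family with a single member $X$, where $-X$ is exponential with mean $1$. It is an ESI family because $X\le0$. Since $\mathbf E[-X]=1$ and $\mathbf E[X^2]=2$, it is regular and every $\beta$-Bernstein condition holds with $B=2$. The squared-witness condition holds because $\mathbf E[X^2\mathbf 1_{\{X^2\ge1\}}]=5/e<2$. Thus GPM's hypotheses and their Statements 1 and 3 are all satisfied. Statement 2 is not, since for all $c,\eta>0$,
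$$
\mathbf E\big[e^{\eta X+c\eta^2X^2}\big]=\int_0^\infty e^{c\eta^2x^2-(1+\eta)x}\,dx=\infty .
$$
The gap in GPM's proof is in the Taylor expansion for the variable $X_f-c^*\mathbf E[X_f]+c\eta X_f^2$. Its remainder is written with the factor $e^{\eta'X_f}$, so the quadratic term is lost from the exponent.

**Example 2 (The exponent $\beta=1$).** At $\beta=1$, the counterpart of (iii) is that $X_f\trianglelefteq_\eta0$ for one $\eta>0$ and all $f$. This does not follow from (i). For integers $n\ge1$, put $w_n=e^{-n}/3$ and let
$$
P(X_n=n)=w_n/n^2,\qquad P(X_n=-1)=2w_n,
$$
with the remaining mass at $0$. Appendix A shows that $\{X_n\}$ is a regular ESI family satisfying the squared-witness condition, and that $\{-X_n\}$ satisfies the $1$-Bernstein condition. Yet no $\eta>0$ gives $X_n\trianglelefteq_\eta0$ for all $n$.

## 4. Discussion

For $\beta<1$, passing from bounded to unbounded variables takes one extra step in each direction. In the forward direction, a uniform exponential moment makes the right tail beyond $1/\eta$ negligible compared with every power of $\eta$. In the converse, the witness condition keeps a fixed share of the second moment in the region where the exponential is uniformly curved. As in GPM's proof, only the converse uses the witness condition.

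The two examples show where this reasoning ends. At $\beta=1$ there is no additive error left to absorb the right tail. An unclipped square in the exponent requires subgaussian control of both tails. The clipped form (ii) retains a second-order term while assuming no more than a second moment on the left.

## Appendix A. Proofs for Section 3.3

**Proof of the claims in Example 2.** We have
$$
\mathbf E[X_n^2]=3w_n\le1,\qquad \mathbf E[-X_n]=(2-1/n)w_n\ge w_n,\qquad \mathbf E\big[X_n^2\mathbf 1_{\{X_n^2\ge4\}}\big]\le w_n .
$$
These give regularity, the $0$- and $1$-Bernstein conditions with $B=3$, and the squared-witness condition with $R=2$ and $\theta=1/3$.

Next, $\mathbf E[e^{X_n}]\le1+1/3\le e$. The proof of (i) ⇒ (ii) uses the ESI assumption only through the bound $\mathbf E[e^{aX}]\le e^a$, so it applies here with $a=1$ and $\beta=0$. Hence (iii) holds for $\beta=0$, and $\{X_n\}$ is an ESI family by (1).

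Finally, for each fixed $\eta>0$ and all sufficiently large $n$,
$$
\mathbf E[e^{\eta X_n}]-1\ \ge\ w_n\Big(\frac{e^{\eta n}-1}{n^2}-2\Big)\ >\ 0 .\qquad\blacksquare
$$
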